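# UNIFORM CONSISTENCY OF CROSS-VALIDATED DENSITY ESTIMATORS: A SHARP THRESHOLD FOR THE SIZE OF THE WINDOW

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: Primary 62G07, secondary 62G20

Key Words and Phrases: Kernel estimator, likelihood cross-validation, local bandwidth, strong uniform consistency.

## ABSTRACT

A kernel density estimator is studied whose bandwidth is selected, without restriction on its range, by likelihood cross-validation on an interval. Let the density be Hölder continuous. Let the kernel be nonnegative, compactly supported, of bounded variation and bounded away from zero near the origin. If cross-validation is done separately on blocks of $k_n=o(n)$ consecutive order statistics, the estimator is uniformly consistent on the whole line if and only if $k_n/\log^2 n\to\infty$. The convergence is then almost sure, and no positivity or tail condition is needed. On a compact interval where the density is positive, the error has exact order $k_n^{-1/2}\log n$ when $C\log^2n\le k_n=n^{o(1)}$. For a single fixed interval, Marron's uniform consistency theorem is shown to be false as stated, and an almost sure version is proved under a nondegeneracy condition.

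## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on the line. For a kernel $K$ and a bandwidth $h>0$, write $K_h(u)=h^{-1}K(u/h)$ and

$$\hat f(x,h)=\frac1n\sum_iK_h(x-X_i),\qquad \hat f_j(x,h)=\frac1{n-1}\sum_{i\ne j}K_h(x-X_i).$$

A "window" is a bounded interval $I$ of length $|I|>0$, with or without its endpoints. The number of observations in it is $N(I)$. Marron (1985), modifying a proposal of Habbema, Hermans and van den Broek (1974), selects $h$ by maximizing

$$\hat L_I(h)=\prod_{X_j\in I}\hat f_j^+(X_j,h)\cdot\exp\Big\{-n\int_I\hat f(x,h)\,dx\Big\},\tag{1.1}$$

where $+$ denotes the positive part. The main theorem of Marron (1983) asserts that the unrestricted maximizer gives an estimator which converges in probability, uniformly on the line. There $f$ is Hölder continuous and $I$ is one fixed window on which $f$ is known to be positive.

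Other work on likelihood cross-validation includes the $L_1$ consistency results of Chow, Geman and Wu (1983) and of Broniatowski, Deheuvels and Devroye (1989), and the bandwidth asymptotics of van Es (1991). Nolan and Marron (1989) and Einmahl and Mason (2005) prove uniform consistency for random bandwidths, under conditions on their size. Local least squares cross-validation is studied, for quadratic loss, by Hall and Schucany (1989) and by Mielniczuk, Sarda and Vieu (1989). These results do not say how much data a window must contain for its unrestricted maximizer to be uniformly reliable.

That question is answered here. Consistency holds almost surely and simultaneously on all windows of bounded length that contain many more than $\log^2n$ observations, and this order cannot be lowered. The windows may therefore shrink and depend on the data. For nonnegative kernels, $f$ may also vanish on them. Covering the sample with such windows gives an estimator that is consistent on the whole line for every Hölder density. For comparison, the nearest neighbor estimator, which involves no selection, needs only $k_n/\log n\to\infty$ (Devroye and Wagner, 1977).

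A single window cannot give such a result. For every kernel there is a smooth density satisfying the assumptions of Marron (1983) for which his Theorems 2 and 3 fail. The strict inequality in his Lemma 2.2.5 requires that $K_h*f$ differ from $f$ somewhere on the window, and this need not be so. With that condition added, both theorems are proved below in almost sure form.

## 2. ASSUMPTIONS AND THEOREMS

Two assumptions are in force throughout:

(f.1) $|f(x)-f(y)|\le M|x-y|^\gamma$ for all $x,y$, where $0<\gamma\le1$;

(K.1) $K$ has bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.

Some results also use:

(K.2) $K\ge0$, and $K$ is bounded away from $0$ in a neighborhood of the origin.

The letter $J$ denotes an arbitrary fixed compact interval, of positive length, on which $f>0$. Under (K.2) every window is called *admissible*. Without (K.2), the admissible windows are those contained in $J$. Thus the kernels and windows of Marron (1983) are included.

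When $N(I)\ge1$ the supremum of $\hat L_I$ is finite, but it need not be attained. So let $\hat h_I$ be any bandwidth with $\hat L_I(\hat h_I)\ge\frac12\sup_{h>0}\hat L_I(h)$. Every assertion holds for all such choices at once. Put $f_h=K_h*f$ and

$$e(I)=\sup_{x\in I}|\hat f(x,\hat h_I)-f(x)|.$$

"Eventually" means almost surely for all large $n$. The constants $c,C,C_0,\dots$ are positive and nonrandom.

**Theorem 1:** There are $c,C_0$ such that, eventually, every admissible window with $N(I)\ge C_0\log^2n$ satisfies

$$n\hat h_I\ge c\min\{N(I)/\log n,\ n^{\gamma/4}\}.$$

**Theorem 2:** (i) If $k_n/\log^2n\to\infty$ and $d<\infty$, then

$$\sup\{e(I):\ I\text{ admissible},\ |I|\le d,\ N(I)\ge k_n\}\to0\quad\text{a.s.}$$

(ii) Let $I$ be a fixed admissible window with $\int_If>0$, and suppose that

$$f_h\not\equiv f\ \text{ on }I,\quad\text{for every }h>0.\tag{2.1}$$

Then $\hat h_I\to0$ and $\sup_{x\in\mathbb R}|\hat f(x,\hat h_I)-f(x)|\to0$ a.s.

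Condition (2.1) holds, for example, if $K\ge0$ and $f$ has a unique global maximizer, lying in $I$.

**Theorem 3:** (i) Eventually, every window $I\subset J$ with $N(I)\ge C_0\log^2n$ satisfies

$$e(I)\le C\Big\{\frac{\log n}{\sqrt{N(I)}}+\sqrt{\log n}\,\Big(\frac{N(I)}n\Big)^\gamma\Big\}.$$

(ii) Let $k_n/\log n\to\infty$ and $\log k_n=o(\log n)$. Eventually there is a point $z$ such that every window $I\ni z$ with $k_n\le N(I)\le2k_n$ lies in $J$ and satisfies

$$e(I)\ge c\min\{1,\ k_n^{-1/2}\log n\}.$$

Now let $k=k_n$ be a positive integer, and let $p=\lfloor(n-1)/k\rfloor$. Cut the line at the order statistics $X_{(1)},X_{(k+1)},\dots,X_{((p-1)k+1)},X_{(n)}$. This divides $(X_{(1)},X_{(n)}]$ into "blocks", open on the left and closed on the right, each holding between $k$ and $2k$ observations. Define $\tilde f(x)=\hat f(x,\hat h_I)$ if $x$ lies in the block $I$, and $\tilde f(x)=0$ outside the blocks. The main result is the following.

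**Theorem 4:** Assume (K.2) and $k_n=o(n)$. If $k_n/\log^2n\to\infty$, then

$$\sup_{x\in\mathbb R}|\tilde f(x)-f(x)|\to0\quad\text{a.s.}$$

Otherwise there is a nonrandom subsequence along which this supremum eventually exceeds a positive constant.

By Theorem 3, $\sup_J|\tilde f-f|$ has exact order $k_n^{-1/2}\log n$ when $C_0\log^2n\le k_n=n^{o(1)}$. For $k_n\asymp(n^{2\gamma}\log n)^{1/(2\gamma+1)}$ it is $O\{(\log n)^{1/2}(\log n/n)^{\gamma/(2\gamma+1)}\}$, within a factor $(\log n)^{1/2}$ of the minimax rate.

**Theorem 5:** For every $K$ satisfying (K.1) and every window $I=[a,b]$, there is a compactly supported $C^\infty$ density, positive on $I$, for which almost surely

$$\liminf\hat h_I>0\quad\text{and}\quad\liminf\ \sup_{x\in\mathbb R}|\hat f(x,\hat h_I)-f(x)|>0.$$

So (2.1) cannot simply be deleted, although it is not claimed to be necessary. Note also that for one fixed window, Theorem 1 of Marron (1983) states, in probability, a larger power of $n$ than Theorem 1 above. The gain here is uniformity over windows.

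## 3. PROOF OF THEOREM 1

Write $\lambda=\log n$ and $F(V)=\int_Vf$. Unnumbered constants may change from line to line, and $n$ is taken to be large.

By (f.1), $f$ is bounded and vanishes at infinity. Moreover $|f_h-f|\le Ch^\gamma$, $|f_h|\le C/h$, and the $f_h$ are Hölder continuous uniformly in $h$. With $f_0=f$ and $f_\infty=0$, the map $h\mapsto f_h$ is continuous from $[0,\infty]$ into the uniform norm.

By (K.1), $K=\int1_{V_s}\,\pi(ds)$ for some intervals $V_s\subset[-1,1]$ and a finite signed measure $\pi$. In particular, for $h'\le h$,

$$\|K_h-K_{h'}\|_1\le C(h/h'-1).\tag{3.1}$$

Section 5 requires a second sampling density. So let the sample come from a density $g$, and put $G(V)=\int_Vg$ and $g_h=K_h*g$. For a window on which $g>0$, set $r_j=r_j(h)=\hat f_j(X_j,h)/g(X_j)$. Up to a term free of $h$, $\log\hat L_I(h)$ equals

$$\ell_I(h)=\sum_{X_j\in I}\log r_j^+-n\int_I(\hat f-g)=T_I(h)-A_I(h),\tag{3.2}$$

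where

$$T_I(h)=\sum_{X_j\in I}(r_j-1)-n\int_I(\hat f-g),\qquad A_I(h)=\sum_{X_j\in I}\psi(r_j),$$

and $\psi(r)=r-1-\log r^+\in[0,\infty]$. This is a form of the expansion in Marron (1983, 1985). Note that $\ell_I$ is additive over disjoint windows, and that

$$\psi(r)\ge\chi(r):=\tfrac18\min\{(r-1)^2,1\}\ \text{ for all }r,\qquad\psi(r)\le2(r-1)^2\ \text{ for }r\ge\tfrac12.\tag{3.3}$$

**Lemma 1.1:** Let $W$ be an interval, possibly $\mathbb R$. Let $R\ge\max\{3,nG(W)\}$ and $y=\log R$. There is an event of probability at least $1-CR^{-4}$, determined by the observations in $W$, on which the following hold. For all intervals $V\subset W$,

$$|N(V)-nG(V)|\le C\{(nG(V)y)^{1/2}+y\}.\tag{3.4}$$

Whenever $[x-h,x+h]\subset W$ and $g\le s$ on $[x-h,x+h]$,

$$|\hat f(x,h)-g_h(x)|+\max_j|\hat f_j(x,h)-g_h(x)|\le C\Big\{\Big(\frac{sy}{nh}\Big)^{1/2}+\frac y{nh}\Big\}.\tag{3.5}$$

The case $g=f$, $W=\mathbb R$, $R=n^2$ holds eventually, and is used below without comment.

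Next suppose that $g\le D\phi$ on $W$, where $D\ge1$ and $\phi>0$, and let $R\ge\max\{3,nD\phi|W|\}$. Call a pair $(I,h)$ *regular* if $g\ge\phi$ on $I$, $I+[-h,h]\subset W$, and $n\phi h\ge1/D$. For such a pair put

$$\mu=n\phi h,\qquad m=|I|/h,\qquad\beta_h=g_h/g-1,\qquad B=n\int_I\beta_h^2\,g.$$

The constants in the next four lemmas depend only on $K$ and $D$.

**Lemma 1.2:** On an event of probability at least $1-CR^{-4}$, determined by the observations in $W$, all regular pairs satisfy

$$|T_I(h)|\le C\{((m+B)y)^{1/2}+y+y^2/\mu\}.$$

**Lemma 1.3:** If $R=n^2$, then with probability at least $1-Cn^{-4}$ all regular pairs satisfy $A_I(h)\ge cm-C\lambda$.

**Lemma 1.4:** Let $g=f$. Eventually, whenever $V\subset I$ is an interval with $N(V)\ge C\lambda$ on which $f\le s$, one has $\hat L_I(h)=0$ for all $h\le1/(ns)$.

**Lemma 1.5:** Let $g=f$ and $R=n^2$, and suppose that the conclusions of Lemmas 1.1–1.4 hold. There is a constant $C_1$ with the following property. Let $(V,t)$ be regular, with

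$$t\ge|V|,\qquad\nu:=n\phi|V|\ge C_1\lambda^2,\qquad\bar\beta:=M\|K\|_1t^\gamma/\phi\le\tfrac14.$$

Then

$$\ell_V(t)\ge-C(\lambda+\nu\bar\beta^2),\qquad\ell_V(h)\le-c|V|/h+C(\lambda+\nu\bar\beta^2)\quad\text{for all }h\le t.$$

To deduce Theorem 1, put $w=n^{-1/2}$ and $\phi_n=n^{-\gamma/4}$. Over distances up to $5w$, $f$ varies by $o(\phi_n)$. Consider the cells $[iw,(i+1)w]$ that meet $\{f\ge\phi_n\}$. There are at most $2/(w\phi_n)\le2n^{3/4}$ of them. For each, take $W=[(i-2)w,(i+3)w]$, $\phi=\min_Wf\ge\phi_n/2$ and $D=2$. By the Borel–Cantelli lemma, Lemma 1.5 eventually applies on all these intervals.

Let $N(I)\ge C_0\lambda^2$, and suppose that $nh\le c_0\min\{N(I)/\lambda,n^{\gamma/4}\}$ with $c_0\le1/2$. It must be shown that $h$ is not a possible value of $\hat h_I$.

Suppose first that $f\le\phi_n$ somewhere on $I$. Then $I\not\subset J$, so (K.2) holds and $\hat L_I(t)>0$ for large $t$. Either $f\le2\phi_n$ throughout $I$, or $I$ contains an interval of length $w$ on which $\phi_n/2\le f\le2\phi_n$. Such an interval holds at least $n^{1/4}/4$ observations. In both cases Lemma 1.4 gives $\hat L_I(h)=0$.

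Suppose next that $f>\phi_n$ on $I$. If $|I|>w$, cut $I$ into disjoint pieces with lengths in $[w/2,w]$. Otherwise let $I$ be the only piece. Apply Lemma 1.5 to each piece $V$, with $t=w$.

For a single piece, (3.4) gives $\nu\ge N(I)/4$ and $|V|/h\ge\lambda/(2c_0\|f\|_\infty)$. For several pieces, both $\nu$ and $|V|/h$ are at least $n^{1/4}/4$. In either case $\bar\beta\to0$ and

$$\nu\bar\beta^2\le Cn^{1-3\gamma/4}|V|\le Cn^{-\gamma/2}|V|/h.$$

Hence, for $C_0$ large and $c_0$ small, $\ell_V(w)$ is finite and $\ell_V(h)\le\ell_V(w)-1$ on every piece. Summing over the pieces gives $\hat L_I(h)<\frac12\hat L_I(w)$. It remains to prove the five lemmas.

**Proof of Lemma 1.1**

Divide $W$ into at most $R+1$ intervals of $G$-mass at most $1/n$. Bernstein's inequality gives (3.4) simultaneously for all unions of consecutive intervals, with the stated probability. Any $V$ lies between two such unions whose masses differ by at most $2/n$, so (3.4) holds in general. Now (3.5) follows from

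$$\hat f(x,h)-g_h(x)=\frac1{nh}\int(N-nG)(x-hV_s)\,\pi(ds)$$

and the deterministic bound

$$|\hat f_j-\hat f|\le C/(nh).\tag{3.6}$$

**Proof of Lemma 1.2**

The main tool is Theorem 3.3 of Giné, Latała and Zinn (2000), combined with the decoupling theorem of de la Peña and Montgomery-Smith (1995). Let $Q$ be bounded and symmetric, with $EQ(x,X_1)=0$ for all $x$. Then, for $v>0$ and a universal $C$,

$$P\Big[\Big|\sum_{i\ne j}Q(X_i,X_j)\Big|>C(\alpha_1v^{1/2}+\alpha_2v+\alpha_3v^{3/2}+\alpha_4v^2)\Big]\le Ce^{-v}.\tag{3.7}$$

Here $\alpha_1^2=n^2EQ^2(X_1,X_2)$, $\alpha_3^2=n\sup_xEQ^2(x,X_1)$ and $\alpha_4=\sup|Q|$, while $\alpha_2$ is $n$ times the norm of $Q$ as an operator on $L_2(G)$.

Fix a pair $(I,h)$ which is regular, except that $\mu$ may be as small as $1/(2D)$. Let

$$Q_0(x,u)=\frac{1_I(x)K_h(x-u)}{(n-1)g(x)},$$

and let $Q$ be obtained by centering $Q_0$ in each variable and symmetrizing. Hoeffding's decomposition gives

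$$T_I(h)=\sum_{i\ne j}Q(X_i,X_j)+\sum_j\Big\{1_I(X_j)\beta_h(X_j)-\int_I\beta_hg\Big\}.$$

Direct integration shows that $|Q_0|\le C/\mu$ and $n^2EQ_0^2\le Cm$. Conditionally on either variable, $nEQ_0^2\le C/\mu$ and $nE|Q_0|\le C$. By Schur's test, the last bound controls the operator norm. Centering and symmetrizing cost only constant factors, so

$$\alpha_1^2\le Cm,\qquad\alpha_2\le C,\qquad\alpha_3^2+\alpha_4\le C/\mu.$$

The second sum in $T_I(h)$ has bounded terms and variance at most $B$. Apply (3.7) and Bernstein's inequality with $v=28y$, and note that $y^{3/2}\mu^{-1/2}\le y+y^2/\mu$. The asserted bound follows for this pair, with probability at least $1-CR^{-28}$.

Put $\delta=R^{-7}/(nD\phi)$. There are at most $CR^{24}$ such pairs with $I$ closed and with $h$ and the endpoints of $I$ in $(\delta/8)\mathbb Z$. The bound therefore holds for all these "grid pairs", outside an event of probability $CR^{-4}$.

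Require also the event of Lemma 1.1, so that $N(W)\le CR$. Require finally that the differences $X_i-X_j$, over ordered pairs of distinct observations in $W$, be more than $\delta$ apart from one another. A violation involves $s=2,3$ or $4$ observations. Integrating out one of them shows that the expected number of violations is at most $C\sum_sR^{s-1}nD\phi\delta\le CR^{-4}$. Comparison of $(i,j)$ with $(j,i)$ shows that the observations in $W$ are then more than $\delta/2$ apart.

Given a regular pair, round $h$ down to a grid value $h'$. Let $I'$, possibly empty, be the largest closed grid interval inside $I$. Then $h/h'-1\le R^{-7}$. If a difference $u=X_j-X_i$ has $|u|\le h$, then $|u/h'-u/h|\le\delta/(4h)$. The segments joining $u/h$ to $u/h'$ are therefore disjoint, and the sum of $|K(u/h)-K(u/h')|$ over these differences is at most the total variation of $K$. Consequently

$$\sum_{X_j\in I}|r_j(h)-r_j(h')|\le\frac C\mu\{1+N(W)^2R^{-7}\}\le C.\tag{3.8}$$

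By (3.1), replacing $h$ by $h'$ changes $n\int_I\hat f$ by at most $CN(W)R^{-7}\le C$, and changes $\beta_h$ on $I$ by at most $CR^{-7}$. Thus $(I',h')$ has parameters $m'\le2m$, $B'\le2B+C$ and $\mu'\ge\mu/2$.

Finally, $I\setminus I'$ has length at most $\delta/4$ and holds at most two observations. By (3.5), its contribution to $T_I(h)$ is at most $C(1+y/\mu)$ in absolute value. The bound for $(I',h')$ now gives the bound for $(I,h)$.

**Proof of Lemma 1.3**

The function $\chi$ is nonnegative and Lipschitz. By (3.3) and (3.8), it is enough to bound $\sum_{X_j\in I}\chi(r_j)$ below for grid pairs with $m\ge C\lambda$.

As in Stone (1984), replace the sample by a Poisson process of intensity $ng$, keeping the divisor $n-1$ in $r_j$. The process has exactly $n$ points with probability at least $1/(e\sqrt n)$. So probabilities for the original sample exceed those for the process by a factor of at most $e\sqrt n$.

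Choose $\lfloor m/3\rfloor$ nonoverlapping cells of length $3h$ in $I$. For $x$ in the middle third of a cell, consider

$$r(x)=\frac{\sum_iK_h(x-X_i)}{(n-1)g(x)}.$$

Its variance lies between $c/\mu$ and $C/\mu$, and its fourth cumulant is at most $C/\mu^3$. Since $\mu\ge1/(2D)$, it follows that $E(r(x)-1)^4\le C\{E(r(x)-1)^2\}^2$, whatever the mean of $r(x)$. The Paley–Zygmund inequality gives $P[(r(x)-1)^2\ge c_1/\mu]\ge c$ for some $c_1$.

Let $Y$ count the points $X_j$ in the middle third with $(r_j-1)^2\ge c_1/\mu$. Mecke's formula gives $EY\ge c\mu$. Also $EY^2\le C\mu^2$, because $Y$ is at most the number of points in the cell. By Paley–Zygmund again, $Y\ge c\mu$ with probability at least $c$. On that event the cell contributes at least a positive constant to $\sum\chi(r_j)$.

These events are independent for different cells. Chernoff's bound gives $P[\sum\chi(r_j)<cm]\le e^{-cm}$. For $m\ge C\lambda$ with $C$ large, this absorbs both the factor $e\sqrt n$ and the union over $Cn^{48}$ grid pairs.

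**Proof of Lemma 1.4**

The use of isolated observations follows Chow, Geman and Wu (1983) and Marron (1983). The $F$-masses of the gaps between order statistics are distributed as $E_i/S$, where $E_1,\dots,E_{n+1}$ are independent standard exponentials with sum $S$. Outside an event of exponentially small probability, $S\le2n$.

Two adjacent $E_i$ both exceed $2$ with probability $e^{-4}$. By considering disjoint pairs, it follows that for $C$ large, with probability at least $1-n^{-2}$, every run of $C\lambda$ order statistics contains an interior one whose two adjacent gaps have mass greater than $1/n$. For a run in $V$, these gaps are longer than $1/(ns)$. The corresponding factor in (1.1) is then zero.

**Proof of Lemma 1.5**

By (3.4), $\nu/2\le N(V)\le2D\nu$. For $h\le t$ one has $|\beta_h|\le\bar\beta$ on $V$, so $B\le D\nu\bar\beta^2$.

At $h=t$ one has $m\le1$ and $\mu\ge\nu$. By (3.5), $|r_j-1|\le\bar\beta+C(\lambda/\nu)^{1/2}\le1/2$. The first inequality follows from (3.3) and Lemma 1.2.

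If $n\phi h<1/D$, Lemma 1.4 gives $\ell_V(h)=-\infty$. Otherwise $(V,h)$ is regular, and $y^2/\mu=4m\lambda^2/\nu\le4m/C_1$. Lemmas 1.2 and 1.3 give

$$\ell_V(h)\le-cm+C\{(m\lambda)^{1/2}+m/C_1+\lambda+\nu\bar\beta^2\}.$$

For $C_1$ large, this implies the second inequality.

## 4. PROOF OF THEOREM 2

Work on the event of probability one on which (3.4), (3.5) and Theorem 1 hold for all large $n$, and on which all observations lie in the support of $f$. Let $I_n$ be admissible windows with $N_n=N(I_n)$ and $N_n/\lambda^2\to\infty$, and write $h_n=\hat h_{I_n}$. Then $nh_n/\lambda\to\infty$, so by (3.5),

$$\hat f(\cdot,h_n)-f_{h_n}\to0\quad\text{and}\quad\hat f_j(\cdot,h_n)-f_{h_n}\to0,\qquad\text{uniformly on }\mathbb R\text{ and in }j.\tag{4.1}$$

**Lemma 2.1:** Suppose that, along a subsequence, the endpoints of $I_n$ converge to those of a compact interval $I$, possibly a point, and $h_n\to h\in[0,\infty]$. Then $f_h=f$ on $I$.

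**Lemma 2.2:** Suppose that, for each compact set, the $I_n$ which meet it have bounded lengths. Then $e(I_n)\to0$.

Part (i) follows from Lemma 2.2, applied to a nearly worst window for each $n$. In part (ii), Lemma 2.1 and (2.1) rule out limit points of $\hat h_I$ in $(0,\infty)$, and $F(I)>0$ rules out $\infty$. So $\hat h_I\to0$, and (4.1) finishes the proof.

**Proof of Lemma 2.1**

Suppose that $f_h\not\equiv f$ on $I$. There are three cases.

*(a) $F(I)>0$.* Here the argument follows Chow, Geman and Wu (1983). Put $\Phi(u)=\int_I(f\log u^+-u)$, with $0\log0=0$. By (3.4), $n^{-1}\sum_{X_j\in I_n}u(X_j)\to\int_Iuf$ for every bounded continuous $u$. Use (4.1), bound the logarithm above by $\log(f_h^++\epsilon)$, and let $\epsilon\downarrow0$. This gives

$$\limsup n^{-1}\log\hat L_{I_n}(h_n)\le\Phi(f_h).$$

Where $f>0$, the integrand of $\Phi$ is uniquely maximized at $u=f$. The same is true, among $u\ge0$, where $f=0$. If $f$ vanishes somewhere on $I$, then (K.2) holds and $f_h\ge0$. Hence $\Phi(f_h)<\Phi(f)$.

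For small fixed $t$, $f_t$ is bounded away from zero on the part of the support of $f$ covered by the $I_n$. Thus $n^{-1}\log\hat L_{I_n}(t)\to\Phi(f_t)$. Moreover $\Phi(f_t)\to\Phi(f)$ as $t\to0$. This is clear if $I\subset J$. Under (K.2) it follows by dominated convergence, since (f.1) gives $f_t\ge cf^{1+1/\gamma}$ for $t\le1$. So some fixed $t$ has more than twice the likelihood of $h_n$, a contradiction.

*(b) $I=\{x\}$ and $f(x)>0$.* By (3.4), $N_n\sim n|I_n|f(x)$. Hence

$$N_n^{-1}\log\hat L_{I_n}(h_n)\to\log f_h^+(x)-f_h(x)/f(x)<\log f(x)-1.$$

The right side is the corresponding limit for the bandwidth $n^{-1/2}$, again a contradiction.

*(c) $f=0$ on $I$.* Now (K.2) holds, and $f_h>0$ somewhere on $I$. By (4.1), $\int_{I_n}\hat f(x,h_n)\,dx\ge c|I_n|$. By (3.4), $s_n=n|I_n|/N_n\to\infty$. Thus

$$N_n^{-1}\log\hat L_{I_n}(h_n)\le C-cs_n.$$

Use $s_n$ itself as a competing bandwidth. Half of the sample lies in a fixed compact set, so (K.2) gives $\hat f_j(X_j,s_n)\ge c/s_n$ for $X_j\in I_n$. Also $\hat f(\cdot,s_n)\le C/s_n$. Therefore $N_n^{-1}\log\hat L_{I_n}(s_n)\ge-\log s_n-C$, which is again too large.

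**Proof of Lemma 2.2**

If the conclusion fails, (4.1) gives points $x_n\in I_n$ with $|f_{h_n}(x_n)-f(x_n)|\ge\epsilon>0$ along a subsequence. Since $|f_h|\le C/h$ and $f$ vanishes at infinity, $\sup_h|f_h(x)|\to0$ as $|x|\to\infty$. So these $x_n$, and hence these $I_n$, stay in a compact set. Along a further subsequence, $x_n$, $h_n$ and the endpoints all converge. This contradicts Lemma 2.1.

## 5. PROOF OF THEOREM 3

Let $f_-$ and $f_+$ be the minimum and maximum of $f$ on $J$.

*Part (i).* Take $\phi=f_-$, $D=\|f\|_\infty/\phi$, $R=n^2$ and $W=J+[-H,H]$, where $H\ge1+|J|$ is a large constant. By (3.4), $\nu=n\phi|I|$ has the same order as $N(I)$. Put

$$\sigma=(\lambda/\nu)^{1/2}+|I|^\gamma.$$

The claim is that $e(I)\le C\lambda^{1/2}\sigma$. By Theorem 1 and (3.5), $e(I)\le C$, so $\lambda^{1/2}\sigma$ may be assumed smaller than any prescribed constant. Lemma 1.5 then applies with $t=|I|$, and gives

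$$\ell_I(\hat h_I)\ge-C\nu\sigma^2.\tag{5.1}$$

If $\hat h_I\le|I|$, Lemma 1.5 and (5.1) give $|I|/\hat h_I\le C\nu\sigma^2$. Equivalently, $\lambda/(n\hat h_I)\le C\lambda\sigma^2$. The claim follows from (3.5) and $|f_h-f|\le Ch^\gamma$.

If $\hat h_I>H$, all the estimates are bounded by $\|K\|_\infty/H$. For $H$ large this gives $\ell_I(\hat h_I)\le-\nu$, contrary to (5.1).

If $|I|<\hat h_I\le H$, let $s$ be the value of $\beta_{\hat h_I}$ at some point of $I$. It is bounded. By Hölder continuity and (3.5), each of $\beta_{\hat h_I}$, $r_j-1$ and $\hat f/f-1$ equals $s+O(\sigma)$ on $I$. Suppose $|s|\ge C'\sigma$ with $C'$ large. Then $A_I\ge c\nu s^2$ by (3.3), while $|T_I|\le C\nu|s|\sigma$ by Lemma 1.2. This contradicts (5.1). Hence $e(I)\le C\sigma$.

*Part (ii).* The idea is to plant a bump which cross-validation must follow, but which is faint enough to occur somewhere by chance. The change of measure is the one familiar from minimax lower bounds in the uniform norm (Khas'minskii, 1978).

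Write $k=k_n$, $q=\max(\lambda,k/\lambda)$ and $\theta=1/(16f_+)$. Note that $q=o(k)$ and $k/q\le\lambda$. For a large constant $\Lambda\ge4$, put

$$h_0=\frac{\Lambda q}n,\qquad\tau=\Lambda h_0,\qquad h_1=\frac{k^4}n,\qquad\eta=\Big(\frac{\theta\lambda}{n\tau}\Big)^{1/2}=\frac{\sqrt\theta}\Lambda\min\Big\{1,\frac\lambda{\sqrt k}\Big\}\le1.$$

Take a point $z$ with $W=[z-2h_1,z+2h_1]\subset J$, and define

$$\Gamma=[z-\tau,z+\tau],\qquad I_0=\Big[z-\frac{4k}{nf_-},\,z+\frac{4k}{nf_-}\Big],\qquad g=\frac{f\,(1+\eta1_\Gamma)}{1+\eta F(\Gamma)}.$$

For the rest of this section, $r_j,\beta_h,\ell,T,A$ are formed with this $g$. Use Lemmas 1.1 and 1.2 with $\phi=f_-/2$, $D\phi=2f_+$ and $R=k^5$, so that $y=o(\lambda)$. Let $\mathcal E_z$ be the intersection of their events with

$$\sum_{X_j\in I_0}(r_j(h_0)-1)^2\le C_2\lambda/\Lambda.\tag{5.2}$$

This event is determined by the observations in $W$.

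**Lemma 3.1:** For a suitable $C_2$ not depending on $\Lambda$, $\mathcal E_z$ has probability at least $n^{-1/8}/4$ under sampling from $f$, uniformly in $z$ for large $n$.

**Lemma 3.2:** Let $\Lambda$ and then $n$ be large. Suppose that $\mathcal E_z$ occurs and that (3.4), (3.5) hold for $f$ on $\mathbb R$. Then every window $I\ni z$ with $k\le N(I)\le2k$ lies in $I_0$ and has $e(I)\ge\eta f_-/8$.

Choose $n^{1-o(1)}$ points $z$ whose intervals $W$ are disjoint, and let $Y$ count those for which $\mathcal E_z$ occurs. By Lemma 3.1, $EY\ge n^{3/4}$. Changing one observation changes $Y$ by at most $2$. McDiarmid's (1989) inequality therefore gives

$$P[Y=0]\le\exp\{-2(EY)^2/(4n)\}\le\exp(-\sqrt n/2).$$

Part (ii) follows from the Borel–Cantelli lemma and Lemma 3.2.

**Proof of Lemma 3.1**

Since $k=n^{o(1)}$,

$$g=f(z)(1+\eta1_\Gamma)+O(n^{-\gamma/2})\quad\text{on }W.\tag{5.3}$$

The remainder is negligible even when multiplied by any power of $k$. The function $K_h*1_\Gamma-1_\Gamma$ is bounded, vanishes at distances greater than $h$ from the ends of $\Gamma$, and has squared $L_2$ norm at most $C\tau$. So, for $h\le h_1$,

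$$|\beta_h|\le C\eta\ \text{ on }I_0,\qquad n\int_{I_0}\beta_h^2g\le C\eta^2n\min(h,\tau)+o(1).\tag{5.4}$$

Under sampling from $g$, the usual variance and bias calculation bounds the mean of the left side of (5.2) by

$$C(\eta^2nh_0+|I_0|/h_0)+o(1)\le C\lambda/\Lambda.$$

By Markov's inequality, and since $R\to\infty$, $C_2$ can be chosen so that $P_g(\mathcal E_z)\ge1/2$. Next,

$$\int g^2/f\le1+\eta^2F(\Gamma),\qquad n\eta^2F(\Gamma)\le2f_+\theta\lambda=\lambda/8.$$

The Cauchy–Schwarz inequality gives $\frac14\le P_f(\mathcal E_z)\big(\int g^2/f\big)^n\le P_f(\mathcal E_z)\,n^{1/8}$.

**Proof of Lemma 3.2**

By (3.4), $k/2\le nF(I)\le3k$. Hence $I\subset I_0$. Since $n\tau=o(k)$, $I$ contains the left or the right half of $\Gamma$. Call this half $\Gamma'$.

For $h_0\le h\le h_1$ one has $m\le C\lambda$, $\mu\ge c\lambda$ and, by (5.4), $B\le C\lambda$. Lemma 1.2 gives

$$T_I(h)=o(\lambda)\quad\text{uniformly for }h_0\le h\le h_1.\tag{5.5}$$

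At $h_0$, (3.5) and (5.4) give $|r_j-1|\le C\eta+o(1)\le1/2$. By (3.3), (5.2) and (5.5),

$$\ell_I(\hat h_I)\ge\ell_I(h_0)-\log2\ge-3C_2\lambda/\Lambda.\tag{5.6}$$

Write $h=\hat h_I$, and suppose that $e(I)<\eta f_-/8$.

*(a) $h<h_0$.* Let $V$ be the middle half of $\Gamma'$. Then $V-hu\subset\Gamma$ for $|u|\le1$. Since $y/(n\tau)=o(\eta^2)$, (3.4) for $g$ and (5.3) give

$$n\int_V\hat f(x,h)\,dx=\int K(u)N(V-hu)\,du=n|V|f(z)\{1+\eta+o(\eta)\}.$$

So the average of $\hat f-f$ over $V$ is $(1+o(1))\eta f(z)$, a contradiction.

*(b) $h_0\le h\le h_1$.* Since $\eta nh_0\to\infty$, (3.6) gives $\hat f_j-\hat f=o(\eta)$. For $X_j\in\Gamma'$, therefore,

$$r_j\le\frac{1+\eta/8+o(\eta)}{1+\eta}\le1-\frac\eta4.$$

There are at least $nf_-\tau/2$ such observations. By (3.3) they contribute at least $c_2\lambda$ to $A_I(h)$, where $c_2=f_-\theta/256$ does not depend on $\Lambda$. Together with (5.5), this contradicts (5.6) once $\Lambda>3C_2/c_2$.

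*(c) $h>h_1$.* The contribution $c_2\lambda$ found in (b) is still present. By (3.5) for $f$ and Hölder continuity, $\hat f$ and all the $\hat f_j$ equal $f_h(z)+o(k^{-3/2})$ on $I$. Put $s=f_h(z)/f(z)-1$, which is bounded, and $Z=N-nG$. By (5.3) and (3.4) for $g$,

$$T_I(h)=sZ(I)+O(\eta)Z(I\cap\Gamma)+o(1)\le C|s|(ky)^{1/2}+o(\lambda).$$

At least $k/2$ observations lie in $I\setminus\Gamma$. They contribute a further $cks^2-o(1)$ to $A_I(h)$. Hence

$$\ell_I(h)\le C|s|(ky)^{1/2}-cks^2-c_2\lambda+o(\lambda)\le Cy-c_2\lambda+o(\lambda).$$

Since $y=o(\lambda)$, this also contradicts (5.6).

## 6. PROOF OF THEOREM 4

Suppose that $k_n/\lambda^2\to\infty$, and fix $\rho>0$. If $F((\rho,\infty))=0$, no block extends beyond $\rho$. Otherwise some bounded interval $(\rho,\rho')$ has positive mass. It eventually holds more than $2k_n$ observations, so no block covers it. The same holds to the left of $-\rho$. Thus the blocks meeting $[-\rho,\rho]$ have bounded lengths, and Lemma 2.2 shows that the largest $e(I)$ over the blocks tends to $0$.

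Outside the blocks $\tilde f=0$. The two half-lines concerned have $F$-mass tending to $0$, so by (f.1) the supremum of $f$ over them tends to $0$. This proves the first assertion.

For the converse, pass to a subsequence along which $k=k_n\le C\lambda^2$ and either $k/\lambda\to\infty$ or $k\le C\lambda$. Fix any $J$. In the first case, apply Theorem 3(ii), whose proof is valid along subsequences, to the block containing $z$.

In the second case, use the exponential representation from the proof of Lemma 1.4. The masses of the blocks other than the last are $S_i/S$, where the $S_i$ are independent sums of $k$ exponentials. Writing $\Pi(v)$ for a Poisson variable with mean $v$,

$$P[S_i>k+\lambda/4]\ge P[\Pi(k+\lambda/4)=k-1]\ge n^{-1/4}P[\Pi(k)=k-1]\ge\frac{n^{-1/4}}{e\sqrt k}.$$

There is a nonrandom set of at least $cn/k$ indices whose blocks eventually lie in $J$. Also $S/n=1+O((\lambda/n)^{1/2})$, apart from events with summable probabilities. By the Borel–Cantelli lemma and (3.4), there is eventually a block $I\subset J$ with

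$$N(I)=k,\qquad k+\lambda/5\le\nu:=nF(I)\le C\lambda.$$

Let $u=k/\nu$, so that $1/(C\lambda)\le u\le1-c$. Fix $z\in I$. By continuity in $h$, there is a bandwidth $t$ with $f_t(z)=uf(z)$, and necessarily $t\ge c$. Take $g=f$ in (3.2). At bandwidth $t$, both $r_j$ and $\hat f/f$ equal $u+O(n^{-\gamma/3})$ on $I$. Hence

$$\ell_I(t)=\nu(u\log u+1-u)+o(1)\ge c\nu.$$

On the other hand, suppose that $e(I)\le\epsilon f_-$. Since $K\ge0$, one has $r_j(\hat h_I)\le(1+\epsilon)n/(n-1)$, and so $\ell_I(\hat h_I)\le3\epsilon\nu$. As $\nu\to\infty$, this is impossible for a sufficiently small fixed $\epsilon$.

## 7. PROOF OF THEOREM 5

The function $\Psi(\zeta)=\int K(u)e^{-\zeta u}du$ is entire and of exponential type. It equals $1$ at the origin and tends to $0$ along the imaginary axis. Let $p\ge1$ be the order of the zero of $\Psi-1$ at the origin. If there were no other zero, Hadamard's theorem would give $\Psi(\zeta)-1=\zeta^pe^{\alpha\zeta+\alpha'}$, whose modulus cannot tend to $1$ along that axis. So fix $\zeta\ne0$ with $\Psi(\zeta)=1$.

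On $W=[a-1,b+1]$ put

$$f(x)=\phi\{3/2+\epsilon\operatorname{Re}e^{\zeta x}\}.$$

Choose $\epsilon>0$ so small that $\phi\le f\le2\phi$ on $W$. Choose $\phi>0$ so small that $f$ extends to a compactly supported $C^\infty$ density. For $x\in I$ and $h\le1$,

$$f_h(x)-f(x)=\phi\epsilon\operatorname{Re}\{(\Psi(h\zeta)-1)e^{\zeta x}\}.$$

Use the lemmas of Section 3 with $g=f$, $D=2$ and $R=n^2$. At $h=1$ the bias vanishes on $I$. So (3.3), (3.5) and Lemma 1.2 give $\ell_I(1)\ge-C\lambda$ eventually.

As $h\to0$, $h^{-p}(f_h-f)$ converges uniformly on $I$ to a nonzero multiple of the $p$th derivative of $\operatorname{Re}e^{\zeta x}$. This derivative does not vanish identically on $I$. Hence there are $h_*\in(0,1)$ and a subinterval $V$ such that, for $h\le h_*$,

$$|\beta_h|\le Ch^p\ \text{ on }I,\qquad|\beta_h|\ge ch^p\ \text{ on }V.$$

Let $h\le h_*$. If $n\phi h<1/2$, then $\ell_I(h)=-\infty$ by Lemma 1.4. Otherwise $B$ has order $nh^{2p}$, so $\Delta=m+B\ge cn^{1/(2p+1)}$. Lemma 1.2 gives $T_I(h)=o(\Delta/\lambda^2)$ uniformly.

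If $B\le m\lambda^2$, Lemma 1.3 gives $A_I(h)\ge c\Delta/\lambda^2$. If $B>m\lambda^2$, the error in (3.5) is $o(h^p)$. Then $|r_j-1|\ge ch^p$ for $X_j\in V$, and $A_I(h)\ge c\Delta$. In both cases $\ell_I(h)\le-c\Delta/\lambda^2<\ell_I(1)-1$. Therefore $\hat h_I>h_*$ eventually.

Finally, $\|f_h-f\|_\infty$ is continuous on $[h_*,\infty]$ and has no zero there. This is clear at $h=\infty$. For finite $h$, $f_h\equiv f$ would give, by Fourier transformation, $\Psi(ihs)=1$ for all $s$ near $0$, and hence $\Psi\equiv1$. The second assertion of the theorem now follows from (3.5).
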